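# The Optimal Stability Constant in Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-player bandits, players who pull the same arm collide and earn nothing, so each of them can hurt the others at some cost to herself. Boursier and Perchet call an algorithm $(\alpha,\varepsilon)$-stable if inflicting a loss $l$ on another player costs at least $\alpha l-\varepsilon$, and they construct algorithms with constants $\alpha<1$.

We ask how large $\alpha$ can be. With $M\ge3$ players, full sensing and means $\mu_1>\dots>\mu_K$, the largest constant compatible with sublinear regret and sublinear $\varepsilon$ is exactly
$$\alpha^*=\frac{(M-1)\,\bar\mu}{\mu_1+\mu_M-\bar\mu},\qquad\text{where }\bar\mu=\frac1M\sum_{k\le M}\mu_k .$$
It ranges between $1$ and $(M-1)^2$. We attain it with logarithmic regret, by an algorithm in which anonymous players fine and eventually expel the deviator using only collisions. The error $\varepsilon$ is polylogarithmic below $\alpha^*$, is $\widetilde{\mathcal O}(\sqrt T)$ at $\alpha^*$, and must be linear above it. Against a deviator who senses all channels, our trade-off between $\alpha$ and $\varepsilon$ is optimal up to logarithmic factors.

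## 1. Introduction

In a stochastic multi-armed bandit, a player pulls one of $K$ arms at each of $T$ rounds and competes with the best arm, whose identity she has to learn (Lai and Robbins, 1985). Cognitive radios lead to a version with several players, where arms are channels and simultaneous transmissions on a channel are lost (Anandkumar et al., 2011). Obedient players can reach a logarithmic regret without any central controller (Rosenski et al., 2016; Boursier and Perchet, 2019). Boursier and Perchet (2024) survey this literature.

Disobedient players have been studied from two sides. Against *jammers*, one bounds the regret in terms of the number of attacks (Mahesh et al., 2022), or assumes that attacks regularly pause (Magesh and Veeravalli, 2025). Against *selfish* players, Boursier and Perchet (2020) construct approximate Nash equilibria. They also introduce a notion lying between the two, $(\alpha,\varepsilon)$-stability: a player may want to harm another one, but she pays at least $\alpha$ per unit of damage. Their algorithms for the homogeneous case are proved stable with $\alpha=\mu_M/\mu_1$ and $\alpha=\frac12\big(1-(1-1/K)^{M-1}\big)$. Xu et al. (2023) carry the notion over to shareable arms. The ratio $1/\alpha$ is known in the blockchain literature as an individual *griefing factor* (Buterin et al., 2020; Cheung et al., 2021).

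In these works, the constant describes a given algorithm or equilibrium. To our knowledge, its best possible value in multi-player bandits has not been considered. *How expensive can a learning algorithm make it to harm another player?*

Section 2 sets up the problem and explains why rotations and collective punishments fall short. Section 3 presents `Strike-MMAB`, which attains $\alpha^*$. Section 4 shows that no algorithm does better, even if it knows the means. For a fixed instance, the results are as follows.

| Stability constant | $\varepsilon$ achieved with regret $\mathcal O(\log T)$ | Lower bound on $\max(\varepsilon,\text{regret})$ |
|---|---|---|
| $(1-\theta)\alpha^*$, with $T^{-1/2}\le\theta\le1$ | $\mathcal O(\log^4(T)/\theta)$ | $\Omega(1/\theta)-1$, wideband deviator |
| $\alpha^*$ | $\mathcal O(\sqrt T\log^2T)$ | $\Omega(\sqrt T)$, wideband deviator |
| $\alpha>\alpha^*$ | none sublinear | $\Omega(T)$ |

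A *wideband* deviator sees how many players pulled each arm. The upper bounds hold against her, while the last lower bound uses a deviator who observes nothing. The threshold $\alpha^*$ is therefore the same for ordinary and wideband deviators.

Our contributions are thus an exact answer to the question and a way of identifying the deviator, who remains unidentified in the punishments of Boursier and Perchet (2020). Several ingredients are borrowed. The initialization, the use of waiting times and the random inspections come from their paper. Rare inspections also sustain cooperation in repeated games with costly monitoring, when public announcements are available (Ben-Porath and Kahneman, 2003). Keeping records on pairs of suspects is the dispute control technique of Beerliová-Trubíniová and Hirt (2006). Our vote adapts the randomized consensus of Ben-Or (1983) to collision feedback; see Gilbert et al. (2014) for consensus among anonymous radios that can exchange messages.

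## 2. Problem statement

### 2.1 Model

The qualities $X_k(t)\in[0,1]$ are independent across arms and rounds, with law $\nu_k$ and mean $\mu_k$. Means are distinct. We number the arms so that $\mu_1>\dots>\mu_K$, an order that the players have to learn. At round $t\le T$, each player $j\in[M]$ pulls an arm $\pi^j(t)$ and earns $X_{\pi^j(t)}(t)\,(1-\eta_{\pi^j(t)}(t))$, where $\eta_k(t)$ indicates that several players pulled $k$. We assume $3\le M\le K$ and $T\ge3$.

We work in the *full sensing* setting: a player observes both $X$ and $\eta$ on the arm she pulled. Players know $K$ and $T$. They have no identifiers and no shared randomness.

For a strategy profile $s$, let $\mathrm{Rew}^j(s)$ be the total reward of player $j$. The regret is $R_T=M\bar\mu T-\sum_j\mathbb E[\mathrm{Rew}^j(s)]$. We write $L=\lceil\log T\rceil$, and $\Delta$ for the smallest gap between the $\min(M+1,K)$ largest means.

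### 2.2 Considering spiteful players

Suppose that a single player $j$ switches to a strategy $s'$, which may depend on $M$ and on the laws $\nu_k$. The other players are called *cooperative*. The loss of player $i$ is
$$\mathrm{Loss}^i=\mathbb E[\mathrm{Rew}^i(s)]-\mathbb E[\mathrm{Rew}^i(s',s_{-j})].$$

**Definition 1.** A profile is *$(\alpha,\varepsilon)$-robust* if for all $j$, $s'$ and $i\ne j$,
$$\mathrm{Loss}^j\ \ge\ \alpha\max(\mathrm{Loss}^i,0)-\varepsilon .$$

This means that the profile is both an $\varepsilon$-Nash equilibrium and $(\alpha,\varepsilon)$-stable. We take the victim $i$ to differ from $j$, as in the discussion and proofs of Boursier and Perchet (2020). The case $i=j$ is vacuous for $\alpha\le1$, and including it would merely cap the constant at $1$.

**Definition 2.** A *wideband* deviation also observes, after each round, the number of players on every arm.

All proofs rely on one quantity. Fix $\alpha$ and let $\beta=\alpha/(M-1)$. In a given round, let $u^i=\mu_{\pi^i}(1-\eta_{\pi^i})$, and let $\rho=M\bar\mu-\sum_iu^i\ge0$ be the regret of that round. The *balance* of player $j$ is
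$$z^j=(\bar\mu-u^j)-\beta\sum_{i\ne j}(\bar\mu-u^i)=(1+\beta)(\bar\mu-u^j)-\beta\rho .$$
It compares her loss with $\alpha$ times the average loss of the others. Direct computation gives
$$\sum_{j}z^j=(1-\alpha)\rho\qquad\text{and}\qquad(1+\beta)\bar\mu-\beta(\mu_1+\mu_M)=\Big(1-\frac{\alpha}{\alpha^*}\Big)\bar\mu. \tag{1}$$

The second identity explains $\alpha^*$. It is the value at which the balance vanishes when the cooperative players hold the $M-1$ best arms and the deviator jams the first one. Since $\mu_1+\mu_M<M\bar\mu\le(M-1)(\mu_1+\mu_M)$, we have $1<\alpha^*\le(M-1)^2$. The two ends are approached when the $M$ best means tend to $(1,0,\dots,0)$ and to $(1,\dots,1,0)$.

### 2.3 Limits of existing algorithms

**Rotations.** In `Selfish-Robust MMAB`, players end up rotating over the best arms and ignoring collisions. A player scheduled on arm $M$ can then jam arm $1$. She loses $\mu_M$ and the others lose $\mu_1$ in total, so $\alpha\le(M-1)\mu_M/\mu_1$.

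**Collective punishments.** In `SIC-GT`, a deviation triggers a punishment that treats all players alike. A player can trigger it and then behave like the others. Everybody suffers the same loss, so $\alpha\le1$.

Both bounds are strictly below $\alpha^*$ on every instance. Near $(1,\dots,1,0)$ they are about $0$ and $1$, while $\alpha^*$ is about $(M-1)^2$.

## 3. Reaching the optimal constant

### 3.1 Description of `Strike-MMAB`

A collision does not reveal who caused it. However, an attacker has to leave her own arm empty, and nobody can make an occupied arm look empty. The algorithm turns such private observations into common decisions.

It has one parameter $\theta\in(0,1]$ and uses
$$n=4L,\qquad w=12M,\qquad N=\lceil M^2nw/\theta\rceil .$$
Cases left unspecified below only arise after a failure of small probability, and are handled arbitrarily.

**Initialization.** Players run the protocol `Initialize` of Boursier and Perchet (2020), which has a fixed length $T_0=\mathcal O(K^2\log T)$. By their Lemma 14, whatever the remaining player does, with probability at least $1-3M/T$ all cooperative players learn $M$ and obtain distinct ranks in $[M]$. The proof only uses that the deviator does not see the random draws of the current round, so it covers wideband deviations. From now on, players are named by their ranks. The deviator is attributed the unused rank.

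**Exploration.** Player $i$ cycles through the $K$ arms. She stops after the first cycle $q$ at which all gaps between her $\min(M+1,K)$ largest empirical means exceed $6\sqrt{\log(T)/q}$. Let $f_i$ be that round. She numbers the $M$ best arms by their empirical order. Unless stated otherwise, she then follows the *rotation*, pulling arm $1+((i+t)\bmod M)$ at round $t$.

**Alert.** Let $a_i$ be the first round after $5f_i$ at which player $i$ collides, and set
$$t_i^h=\max(a_i,5^{h+1}f_i)+hM,\qquad h\ge1 .$$
She pulls arm $1$ during rounds $a_i+1,\dots,t_i^1$, which alerts the others. She *has level $h$* at all rounds after $t_i^h$. Everything below concerns only players who have level $1$.

**Epochs.** Time is divided into epochs $e=1,\dots,E$. Epoch $e$ consists of $N$ *slices* of $m_e$ rounds each, followed by a *session* of fixed length $S$. The lengths are defined backwards from the horizon:
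$$Q_e=\sum_{e'>e}m_{e'},\qquad m_e=\text{the smallest multiple of $2M$ larger than }Q_e/N,\qquad \ell_e=Nm_e .$$
The last epoch ends at round $T$, and the first is shortened so as to start at round $1$.

**Fines.** Every pair of ranks has a number of *strikes*, initially $0$. It is *saturated* when it has $n$ strikes. Each pair owns $nw$ of the $N$ slices, and no slice has two owners. A pair with $c$ strikes is *demoted* during the first $cw$ of its slices in each epoch. Its two members then alternate on arms $M-1$ and $M$, while the others take arms $1,\dots,M-2$ in order of rank. All other slices follow the rotation. This defines the *schedule*.

**Inspections.** At each round of the slices of epoch $e$, a player of level $3$ inspects with probability $1/\ell_e$. She picks another rank uniformly at random and pulls its scheduled arm. If she does not collide, she *accuses* that rank in the session of the epoch.

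**Sessions.** Levels are read at the first round of the session, and only players of level $1$ take part. Each pair $\{i,j\}$ is examined in turn. Its *referee* is the smallest rank outside the pair.

1. *Hearing.* For $3L$ rounds, the referee pulls arm $i$ or arm $j$ uniformly at random. A member of the pair who accuses the other pulls the arm numbered by the referee's rank. Everyone else pulls the arm numbered by her own rank.
2. *Vote.* The players run `Vote`, described in Appendix A.1. A player has input $1$ if she has level $3$ and is either an accusing member of the pair or a referee who had a round without collision. Otherwise her input is $0$.
3. *Record.* A player of level $2$ whose output is $1$ adds a strike to the pair, unless it is saturated.

**Expulsion.** If two pairs are saturated at the end of a session, their common member is expelled. The other players then take arms $1,\dots,M-1$ in order of rank until the horizon.

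A single witness cannot prove whether she is a victim or a liar, so both members of a pair are fined. Expulsion deals with sustained attacks. The fines deter attacks too rare to lead to an expulsion.

### 3.2 Theoretical results

**Theorem 1.** For every $\theta\in(0,1]$, `Strike-MMAB` has the following guarantees.

1. Its regret is $R_T=\mathcal O\big(M(K^2+K\Delta^{-2})\log T\big)$.
2. It is $\big((1-\theta)\alpha^*,\varepsilon\big)$-robust, even against wideband deviations, with
$$\varepsilon=\mathcal O\Big(M^2(K^2+K\Delta^{-2})\log T+\frac{M^{11}\log^4T}{\theta}\Big).$$

The hidden constants are universal, and the proof is given in Appendix A. The algorithm never needs to estimate $\alpha^*$. We did not optimize the powers of $M$, $\log T$ and $\Delta^{-1}$, which are larger than those of `SIC-GT`.

Since $\mathrm{Loss}^i\le T$, the algorithm is also $(\alpha^*,\varepsilon+\theta\alpha^*T)$-robust. Taking $\theta=\min(1,L^2/\sqrt T)$ gives the endpoint.

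**Corollary 1.** On a fixed instance, the constant $\alpha^*$ is attained with $R_T=\mathcal O(\log T)$ and $\varepsilon=\mathcal O(\sqrt T\log^2T)$.

Definition 1 fixes the victim before the game, and anonymity spreads the expected damage over $M-1$ players. The same constant holds for the player who turns out to be worst off, as shown in Appendix A.4.

**Corollary 2.** On a fixed instance, with regret $\widetilde{\mathcal O}(\sqrt T)$, one can guarantee for every deviation
$$\mathrm{Loss}^j\ge\alpha^*\max\Big(\bar\mu T-\mathbb E\big[\min_{i\ne j}\mathrm{Rew}^i(s',s_{-j})\big],\,0\Big)-\widetilde{\mathcal O}(T^{3/4}).$$

## 4. On stronger guarantees

The profiles of this section may be asymmetric and may know the instance. Both results follow by letting each player deviate in turn.

**Lemma 1.** Let $s$ be $(\alpha,\varepsilon)$-robust with $R_T\le\varepsilon$. Choose one deviation for each player $j$, and let $Z_j=\mathbb E\sum_tz^j(t)$ when $j$ alone deviates. Then $\sum_jZ_j\ge-(M+\alpha)\varepsilon$.

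**Proof.** Let $Z_j^0$ be the same quantity when nobody deviates. Robustness gives
$$Z_j-Z_j^0=\mathrm{Loss}^j-\frac{\alpha}{M-1}\sum_{i\ne j}\mathrm{Loss}^i\ \ge\ -\varepsilon. \tag{2}$$
By (1), $\sum_jZ_j^0=(1-\alpha)R_T\ge-\alpha\varepsilon$. ∎

### 4.1 Hardness of larger constants

**Theorem 2.** Let $\alpha>\alpha^*$. Any $(\alpha,\varepsilon)$-robust profile with $R_T\le\varepsilon$ satisfies
$$\varepsilon\ \ge\ \frac{M}{M+\alpha}\,\min\Big\{\Big(\frac{\alpha}{\alpha^*}-1\Big)\bar\mu,\ \mu_1-\bar\mu\Big\}\,T .$$

**Proof.** Suppose that player $j$ pulls arm $1$. If she is alone, then $z^j\le-(1+\beta)(\mu_1-\bar\mu)$. Otherwise $u^j=0$, and at most $M-2$ players earn anything, all of them outside arm $1$. Hence $\rho\ge\mu_1+\mu_M$. By (1), for any $\alpha\ge0$,
$$z^j\le\max\Big\{\Big(1-\frac{\alpha}{\alpha^*}\Big)\bar\mu,\ \bar\mu-\mu_1\Big\}. \tag{3}$$
Apply Lemma 1 to the deviations that always pull arm $1$. ∎

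### 4.2 The cost of approaching the threshold

**Theorem 3.** There is $c_0>0$, depending only on $M$ and the means, with the following property. For $\theta\in[0,1]$, any profile with $R_T\le\varepsilon$ that is $\big((1-\theta)\alpha^*,\varepsilon\big)$-robust against wideband deviations satisfies
$$\varepsilon+1\ \ge\ c_0\min(1/\theta,\sqrt T).$$

The proof builds $M$ deviations that the algorithm cannot tell apart unless it wastes rounds. This is a lack of pairwise identifiability, in the spirit of Fudenberg et al. (1994).

**Proof.** Let $\alpha_0=\max\big(1,(\mu_2+\dots+\mu_M)/\mu_1\big)$. We have $\alpha_0<\alpha^*$, because $(M-1)\bar\mu>\mu_2+\dots+\mu_M$ and $\mu_1+\mu_M-\bar\mu<\mu_1$. We may assume that $\alpha=(1-\theta)\alpha^*$ is at least $\alpha_1=(\alpha_0+\alpha^*)/2$. Otherwise $\theta$ is bounded below and a small $c_0$ suffices.

Call an $M$-tuple of arms *wasteful* if it is not a permutation of $1,\dots,M$. The regret of such a tuple is at least some $\rho_0>0$. Set
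$$\kappa=\min\big((\alpha_1-1)\rho_0,\ (\alpha_1-\alpha_0)\mu_1\big),\qquad m=\Big\lfloor\min\Big(\frac{\sqrt T}4,\frac{\kappa}{32M\theta}\Big)\Big\rfloor,\qquad p=\frac{4m}T .$$
It suffices to prove $(M+\alpha)\varepsilon\ge\kappa m/8$, so assume $m\ge1$.

*The deviations.* Player $j$ simulates $s_j$. At each round, the $M$ strategies propose a tuple of arms, and wideband sensing tells her afterwards whether it was wasteful. She draws independent Bernoulli($p$) variables $\xi_t$. A round is *marked* if it is wasteful or if she attacks in it. She attacks at round $t$ when $\xi_t=1$ and fewer than $m$ earlier rounds are marked.

- If she does not attack, she follows $s_j$ and gives it the true feedback.
- If she attacks, she pulls arm $1$. She gives $s_j$ a fresh sample of its proposed arm, with a collision exactly when that arm is $1$.
- From the first round $\sigma$ that is both attacked and wasteful, she pulls arm $1$ forever.

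In an attacked round before $\sigma$, every strategy receives an independent sample of its proposed arm, and only the one proposing arm $1$ sees a collision. This description does not involve $j$. We can thus couple the $M$ deviations so that they have the same $\sigma$, and the same proposals and attacks up to $\sigma$.

*Before $\sigma$.* Sum the balances of the $M$ deviators, each in her own world. Without an attack, the sum is $(1-\alpha)\rho$ by (1).

With an attack, the player proposing arm $1$ has balance $(1+\beta)(\bar\mu-\mu_1)$. The player proposing arm $k\ge2$ has balance $(1+\beta)\bar\mu-\beta(\mu_1+\mu_k)$. These sum to $\mu_2+\dots+\mu_M-\alpha\mu_1$. So the sum is never positive, and it is at most $-\kappa$ in marked rounds.

*Conclusion.* At most $m$ wasteful rounds occur while attacks are allowed, and $\xi_t$ is independent of the past and of the proposals at round $t$. Hence $\mathbb P(\sigma\le T)\le pm\le1/4$. Chebyshev's inequality gives $\mathbb P(\sum_t\xi_t<m)\le4/9$. With probability at least $1/4$, there are therefore at least $m$ marked rounds before $\sigma$.

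From $\sigma$ on, each balance is at most $\theta$ by (3). Altogether,
$$\sum_jZ_j\le-\frac{\kappa m}4+M\cdot pm\cdot\theta T=-\frac{\kappa m}4+4M\theta m^2\le-\frac{\kappa m}8 .$$
Lemma 1 concludes the proof. ∎

## 5. Conclusion

The best stability constant of a no-regret algorithm depends only on $M$ and on the first, last and average means of the optimal arms. It always exceeds $1$, so a spiteful player can be made to lose more than her victim. Anonymous players attain it without paying more than a logarithmic regret.

Theorem 3 uses wideband sensing to keep track of wasteful rounds. For a deviator limited to her own feedback, the threshold is still $\alpha^*$, but we do not know the smallest $\varepsilon$ at that point. The optimal constants under statistic sensing and against coalitions also remain open.

## References

- A. Anandkumar, N. Michael, A. K. Tang and A. Swami. Distributed algorithms for learning and cognitive medium access with logarithmic regret. *IEEE JSAC*, 2011.
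- Z. Beerliová-Trubíniová and M. Hirt. Efficient multi-party computation with dispute control. *TCC*, 2006.
- M. Ben-Or. Another advantage of free choice: completely asynchronous agreement protocols. *PODC*, 1983.
- E. Ben-Porath and M. Kahneman. Communication in repeated games with costly monitoring. *Games and Economic Behavior*, 2003.
- E. Boursier and V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- E. Boursier and V. Perchet. Selfish robustness and equilibria in multi-player bandits. *COLT*, 2020. arXiv:2002.01197.
- E. Boursier and V. Perchet. A survey on multi-player bandits. *JMLR*, 2024.
- V. Buterin, D. Reijsbergen, S. Leonardos and G. Piliouras. Incentives in Ethereum's hybrid Casper protocol. *International Journal of Network Management*, 2020.
- Y. K. Cheung, S. Leonardos, G. Piliouras and S. Sridhar. From griefing to stability in blockchain mining economies. arXiv:2106.12332, 2021.
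- D. Fudenberg, D. Levine and E. Maskin. The folk theorem with imperfect public information. *Econometrica*, 1994.
- S. Gilbert, C. Newport and C. Zheng. Who are you? Secure identities in ad hoc networks. *DISC*, 2014.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- A. Magesh and V. V. Veeravalli. Heterogeneous multi-player multi-armed bandits robust to adversarial attacks. arXiv:2501.17882, 2025.
- S. Mahesh, A. Rangi, H. Xu and L. Tran-Thanh. Multi-player bandits robust to adversarial collisions. arXiv:2211.07817, 2022.
- J. Rosenski, O. Shamir and L. Szlak. Multi-player bandits: a musical chairs approach. *ICML*, 2016.
- R. Xu, H. Wang, X. Zhang, B. Li and P. Cui. Competing for shareable arms in multi-player multi-armed bandits. *ICML*, 2023.

## Appendix A. Supplementary material for `Strike-MMAB`

### A.1 Description and analysis of `Vote`

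Let $x=1/(M-1)$, $\lambda=x/10$ and $V=\lceil2L/\lambda^4\rceil$.

**Protocol `Vote`.** Each player holds a bit, initially her input. She repeats the following *poll* $3L+1$ times, then outputs her bit.

1. Set $p=1$ if the bit is $1$, and $p=\lambda$ otherwise.
2. For $V$ rounds, pull a uniform arm of $[M-1]$ with probability $p$, and arm $M$ otherwise.
3. Let $\hat y$ be $\frac{1-xp}{pV}$ times the number of pulls in $[M-1]$ without collision.
4. Set the bit to $0$ if $\hat y\ge1-x-2\lambda$, to $1$ if $\hat y\le1-x-4\lambda$, and to a fair coin otherwise.

A session thus lasts $S=\binom M2\big(3L+(3L+1)V\big)=\mathcal O(M^6L^2)$ rounds.

**Lemma 2.** Suppose that all $M-1$ cooperative players run `Vote`. Whatever the deviator does, with probability at least $1-3M/T^2$ they have a common output. This output is $0$ if all their inputs are $0$, and $1$ if at least two inputs are $1$.

**Proof.** Consider one poll. Let $p_i$ be the parameter of player $i$, and let $\chi_t$ indicate that the deviator pulls in $[M-1]$. Given the past and the deviator's pull, round $t$ contributes to $V\hat y_i$ a variable in $[0,1/\lambda]$ of mean
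$$(1-x\chi_t)\prod_{i'\text{ cooperative}}(1-xp_{i'}).$$
This mean does not depend on $i$. Let $y$ be its average over the poll. By the Azuma–Hoeffding inequality, $\mathbb P(|\hat y_i-y|\ge\lambda)\le2e^{-2V\lambda^4}\le2T^{-4}$. Call the poll *accurate* if $|\hat y_i-y|<\lambda$ for all cooperative $i$.

Let $b$ be the number of cooperative players holding $1$ before an accurate poll.

- If $b=0$, then $y\ge(1-x)(1-\lambda)\ge1-x-\lambda$, and all bits stay $0$.
- If $b\ge2$, then $y\le(1-x)^2\le1-x-5\lambda$ since $x\le1/2$, and all bits become $1$.
- If $b=1$, the estimates differ by less than $2\lambda$, so all players who do not toss a coin choose the same bit. If nobody tosses, the new value of $b$ is $0$ or $M-1\ge2$. If somebody tosses, it equals $1$ with probability at most $1/2$.

The conclusion can thus fail only if some poll is inaccurate, or if the first $3L$ polls are accurate and all end with $b=1$. The total probability is at most $2M(3L+1)T^{-4}+2^{-3L}\le3M/T^2$. ∎

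### A.2 Regret analysis

Let $W=T_0+65K\Delta^{-2}\log T$. We assume $W\le T$, since Theorem 1 is trivial otherwise.

**Lemma 3.** With probability at least $1-5M/T$, the initialization succeeds, every cooperative player orders the $M$ best arms correctly, and $f_j\le\min(W,5f_i)$ for all cooperative $i,j$.

**Proof.** Under full sensing, collisions do not affect the samples. Let $\delta_q=\sqrt{\log(T)/q}$. By Hoeffding's inequality and a union bound, with probability at least $1-2M/T$, all empirical means after $q$ cycles are within $\delta_q$ of the truth, for all $q\le T/K$.

The smallest empirical gap is then within $2\delta_q$ of $\Delta$. Stopping at cycle $q$ implies $\Delta>4\delta_q$, so the order is correct. Stopping is forced once $\Delta>8\delta_q$. The number of cycles therefore lies between $16\Delta^{-2}\log T$ and $65\Delta^{-2}\log T$, which gives the bounds on $f_j$. ∎

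**Proof of the first point of Theorem 1.** Suppose that nobody deviates. On the event of Lemma 3, all players follow the rotation after round $\max_jf_j\le\min_i5f_i$. No player is ever alerted, and no regret is incurred after round $W$. Hence $R_T\le MW+5M^2$. ∎

### A.3 Robustness of `Strike-MMAB`

Fix a wideband deviation and any $\alpha\in[0,(1-\theta)\alpha^*]$. Let $d$ be the deviator's rank and $z(t)$ her balance. Note that $1+\beta\le M$ and $|z(t)|\le M^2$. Define
$$z^\circ(k)=(1+\beta)(\bar\mu-\mu_k),\qquad H=z^\circ(M)\in(0,M\bar\mu].$$

Four lemmas are needed. Lemma 4 bounds the balance of one round, Lemma 5 controls the levels, Lemma 6 bounds the number of epochs, and Lemma 7 shows that the strikes are reliable.

**Lemma 4.** Suppose that the cooperative players occupy the arms $[M]\setminus\{k\}$.

1. If the deviator does not collide, then $z\ge z^\circ(k)$. If she collides, then $z\ge z^\circ(k)-H+\theta\bar\mu$.
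2. If $k=M$, then $z\ge\theta H/M$.

Moreover, $\sum_{k\le M}z^\circ(k)=0$ and $\frac12\big(z^\circ(M-1)+z^\circ(M)\big)\ge H/4$.

**Proof.** Let $k'$ be her arm. Without collision, $k'=k$ or $k'>M$, and $z=z^\circ(k)+\mu_k-\mu_{k'}\ge z^\circ(k)$.

With a collision, $\rho=\mu_k+\mu_{k'}$, so $z=z^\circ(k)+\mu_k-\beta\mu_{k'}$. By (1),
$$\mu_k-\beta\mu_{k'}\ge\mu_M-\beta\mu_1=(1-\alpha/\alpha^*)\bar\mu-H\ge\theta\bar\mu-H .$$
This proves the first point. For $k=M$, it gives $z\ge\min(H,\theta\bar\mu)\ge\theta H/M$.

The sum of the $z^\circ(k)$ vanishes by definition of $\bar\mu$. Finally, $(M-1)(\mu_{M-1}-\mu_M)\le M(\bar\mu-\mu_M)$. Since $M\ge3$, we get $\mu_{M-1}-\mu_M\le\frac32(\bar\mu-\mu_M)$, which is the last claim. ∎

**Lemma 5.** On the event of Lemma 3, if some cooperative player has level $h+1\ge2$ at a round, then all have level $h$. In particular, with $a=\min_ia_i$, all have level $3$ after round $a+5^5W+4M$.

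**Proof.** Suppose that $i$ has level $h+1$. She pulled arm $1$ during the $M$ rounds ending at $t_i^1$, all of which come after $25f_i\ge5f_j$. A player $j$ who is not yet alerted follows the rotation and meets her there. Thus $a_j\le t_i^1$, and
$$t_j^h\le\max(t_i^1,5^{h+2}f_i)+hM\le t_i^{h+1}.$$
For the last claim, take $h=3$ and let $i$ be the first alerted player. ∎

**Lemma 6.** We have $\max(Q_e,2MN)\le\ell_e\le Q_e+2MN$, $E\le3NL$ and $\sum_e\ell_e\le2T+2MN$.

**Proof.** The first claim follows from the definition of $m_e$. If $E\ge2$, then $Q_{E-1}=2M$, $Q_{e-1}\ge(1+1/N)Q_e$ and $Q_1\le T$. Hence $E\le2+2NL\le3NL$. Finally, $\sum_{e\ge2}\ell_e\le T$ and $\ell_1\le T+2MN$. ∎

We say that a *failure* occurs as soon as one of the following happens.

- The event of Lemma 3 is violated.
- A vote attended by all cooperative players violates the conclusion of Lemma 2.
- In a hearing of a pair $\{i,d\}$ attended by all cooperative players, $i$ accuses $d$ but the referee collides at every round.
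- Some pair of cooperative players has inspected simultaneously in $n$ different rounds.

Let $\mathcal G$ be the event that no failure ever occurs.

**Lemma 7.** We have $\mathbb P(\mathcal G^c)=\mathcal O(M/T)$. Until a failure occurs:

1. All cooperative players hold the same strike counts.
2. A pair of cooperative players gets a strike in epoch $e$ only if its members inspected simultaneously during that epoch. Such a pair is never saturated, so only $d$ can be expelled.
3. If all cooperative players have level $3$ and one of them, $i$, accuses $d$, then $\{i,d\}$ gets a strike unless it is saturated.

**Proof.** There are at most $T$ votes and $T$ hearings. In a hearing where $i$ accuses $d$, the referee is cooperative, and no other cooperative player pulls arm $i$ or arm $d$. The deviator covers at most one of these arms. So the referee always collides with probability at most $2^{-3L}\le T^{-2}$.

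The number of simultaneous inspections by two given players is dominated by a sum of independent Bernoulli variables. By Lemma 6, its mean is at most $\sum_e1/\ell_e\le L/2$. By the Chernoff bound, it reaches $n=4L$ with probability at most $(\mathrm e/8)^{4L}\le T^{-4}$. With Lemmas 2 and 3, this bounds $\mathbb P(\mathcal G^c)$.

We prove the three properties by induction over sessions. Suppose that some cooperative player records a strike. She has level $2$, so everyone attended by Lemma 5. By Lemma 2, all outputs are $1$ and some cooperative input was $1$. The player with that input has level $3$. Hence all have level $2$ and all record the strike. This proves the first property.

For a cooperative pair, a cooperative input $1$ requires an accusation within the pair. Indeed, without one, both of its arms are occupied throughout the hearing. The accuser had level $3$ when she inspected, so her target had level $2$ and was following the common schedule. The target's arm can then be empty only if she was inspecting too. This proves the second property.

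In the situation of the third property, both $i$ and the referee have input $1$, and Lemma 2 applies. ∎

**Proof of the second point of Theorem 1.** We bound $\mathbb E\sum_tz(t)$ from below. All counts in the proof are stopped at the first failure.

*Step 1: the balance prescribed by the schedule.* Define a nominal balance $\tilde z(t)$ as follows. It is $0$ in session rounds. In slices before the expulsion, it is $z^\circ(k)$, where $k$ is the scheduled arm of $d$. In slices after the expulsion, it is $\theta H/M$.

At the start of epoch $e$, let $c_e\le Mn$ be the total number of strikes of pairs containing $d$, and $c'_e$ that of the other pairs. The index $E+1$ denotes the final counts.

By Lemma 4, the nominal balance sums to $0$ over a rotation slice, and to at least $m_eH/4$ over a slice where $d$ is demoted. Over a slice where another pair is demoted, it sums to at least $-Mm_e$. Since $w=12M$, every epoch $e\ge2$ satisfies on $\mathcal G$
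$$\sum_{t\in\text{epoch }e}\tilde z(t)\ \ge\ 3MH\,m_ec_e-Mw\,m_ec'_e. \tag{4}$$
This also holds after the expulsion, because $N\theta/M\ge Mnw\ge3Mc_e$. The first epoch has no strikes and contributes at least $-M^2$.

*Step 2: the actual balance.* A round is *exceptional* if it belongs to a session, to $[1,5W]$ or to $[a,a+5^5W+4M]$, or if a cooperative player inspects in it. The number $B$ of exceptional rounds satisfies $\mathbb E[B]=\mathcal O(ES+W)$, since the expected number of inspections is at most $ME$.

A round in a slice is an *absence* if no failure or expulsion has occurred yet, all cooperative players have level $3$, and $d$ does not pull her scheduled arm. Let $A_e$ be the number of absences in epoch $e$.

On $\mathcal G$, in a round that is not exceptional, all cooperative players are on their prescribed arms. If this round comes before $a$, there is no collision, by definition of $a$. If it comes after $a$, all have level $3$ by Lemma 5. Lemma 4 therefore gives $z(t)\ge\tilde z(t)-H$ in absences, and $z(t)\ge\tilde z(t)$ otherwise. Thus, on $\mathcal G$,
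$$\sum_tz(t)\ \ge\ \sum_t\tilde z(t)-H\sum_eA_e-2M^2B. \tag{5}$$

*Step 3: absences are detected.* Before any failure or expulsion, at most one pair is saturated. Since $M-1\ge2$, we can designate in each such epoch a cooperative *witness* whose pair with $d$ is not saturated. Let $J_e$ indicate that, in some absence of epoch $e$, the witness inspects $d$ and does not collide.

In each absence, given the past and the deviator's pull, this happens with probability at least
$$\frac1{\ell_e(M-1)}\Big(1-\frac1{\ell_e}\Big)^{M-2}\ \ge\ \frac1{2M\ell_e}.$$
The expected number of absences up to and including the first detection of the epoch is thus at most $2M\ell_e\mathbb E[J_e]$. At most $\ell_eJ_e$ absences come after it. Hence
$$\mathbb E[A_e]\le3M\ell_e\,\mathbb E[J_e]. \tag{6}$$

*Step 4: the fines pay for the absences.* On $\mathcal G$, Lemma 7 gives $J_e\le c_{e+1}-c_e$. Using Lemma 6 and exchanging sums,
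$$\sum_e\ell_eJ_e\le\sum_e(Q_e+2MN)(c_{e+1}-c_e)\le\sum_em_ec_e+2M^2Nn. \tag{7}$$

Let $F_e$ count the simultaneous inspections in epoch $e$, summed over cooperative pairs. Then $\mathbb E[F_e]\le M^2/\ell_e$. On $\mathcal G$, Lemmas 6 and 7 give
$$\sum_em_ec'_e=\sum_eQ_e(c'_{e+1}-c'_e)\le\sum_e\ell_eF_e. \tag{8}$$

Combining (4), (5), (7) and (8), and using $H\le M$, we obtain on $\mathcal G$
$$\sum_tz(t)\ \ge\ H\sum_e(3M\ell_eJ_e-A_e)-Mw\sum_e\ell_eF_e-6M^4Nn-2M^2(B+1).$$

Outside $\mathcal G$, the left side is at least $-M^2T$ and the right side is at most $3M^2(2T+2MN)$. Since $\mathbb P(\mathcal G^c)=\mathcal O(M/T)$, the inequality holds in expectation up to $\mathcal O(M^4N)$. By (6), its first sum has nonnegative expectation. Therefore
$$\mathbb E\sum_tz(t)\ \ge\ -\mathcal O\big(M^2W+M^2ES+M^3wE+M^4Nn\big)\ \ge\ -\mathcal O\Big(M^2W+\frac{M^{11}L^4}{\theta}\Big). \tag{9}$$

*Step 5: from balance to robustness.* We return to the original names of the players. They all run the same algorithm, and the deviator's observations are invariant under permutations of the others. So $\mathrm{Loss}^i$ is the same for all $i\ne j$.

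Without deviation, symmetry and (1) give $Z_j^0=(1-\alpha)R_T/M\le R_T/M$. The identity in (2) then yields
$$\mathrm{Loss}^j-\alpha\,\mathrm{Loss}^i\ \ge\ \mathbb E\sum_tz(t)-\frac{R_T}M .$$
Applying (9) with $\alpha=0$ and with $\alpha=(1-\theta)\alpha^*$ proves the theorem. ∎

### A.4 Proof of Corollary 2

Divide the horizon into $\lfloor\sqrt T\rfloor$ segments of nearly equal lengths. On each segment, run a fresh copy of the algorithm of Corollary 1, including its initialization. The regret is $\widetilde{\mathcal O}(\sqrt T)$, so each player's expected reward without deviation is $\bar\mu T-\widetilde{\mathcal O}(\sqrt T)$.

Given the history before a segment, the deviator's behavior in that segment is a wideband deviation, and Corollary 1 applies to it. Summing over segments shows that the profile is $(\alpha^*,\widetilde{\mathcal O}(T^{3/4}))$-robust.

Given the same history, all cooperative players have the same expected reward in the segment. The difference between $\mathrm{Rew}^i$ and the average cooperative reward is thus a sum of $\lfloor\sqrt T\rfloor$ martingale differences, each of size $\mathcal O(\sqrt T)$. Its second moment is $\mathcal O(T^{3/2})$. The expected minimum of the cooperative rewards is therefore within $\mathcal O(\sqrt M\,T^{3/4})$ of their expected average, which gives the claim. ∎
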